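# Subagging One Block at a Time — A Short Proof of Valid Inference for the Mean Outcome under Optimal Treatment Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean outcome under an optimal treatment regime measures how much individualized treatment can achieve. Inference for it is delicate when the optimal regime is not unique, because an estimated regime may then have no limit. Shi, Lu and Song (2020) proved that subsample aggregating (subagging) still gives a valid Wald interval. Their proof expands the estimated regime into interactions of all orders and counts the pairs of terms that are correlated.

We give a short, self-contained proof that needs neither the expansion nor the counting. Half of the sample is reserved for evaluation, and the other half is cut into disjoint training blocks. In this arrangement the error terms are exactly orthogonal, and the subagging error is an average over such arrangements. The proof covers the estimator as implemented, with estimated nuisance functions, restricted random subsamples and an estimated variance. No assumption is added, and the required number of subsamples drops from $B\gg n$ to $B\ge\log n$. The same argument applies to multi-stage studies.

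**Keywords:** optimal value function; nonregularity; subsample aggregating; blocking; cross-fitting

## 1. Introduction

A treatment regime assigns treatments to patients according to their covariates. The largest mean outcome that a regime can attain is called the optimal value. When the treatments are equally effective for a positive fraction of patients, many regimes attain this value. In these nonregular cases an estimated regime can keep fluctuating as the sample grows, and the usual argument for asymptotic normality fails.

Several remedies have been proposed. Chakraborty et al. (2014) used the $m$-out-of-$n$ bootstrap for the value of an estimated regime. Luedtke and van der Laan (2016) obtained root-$n$ intervals from a sequential estimator. Whitehouse et al. (2025) smoothed the maximum in the definition of the target. Shi, Lu and Song (2020), hereafter SLS, learn a regime on a small subsample, evaluate it on the remaining observations, and average over subsamples. Their main result is that this average is asymptotically linear (their Theorem 2) and gives a valid confidence interval (their Theorem 3).

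The proof in SLS is, to our knowledge, the only one available. It rests on the ANOVA decomposition of Efron and Stein (1981). The closest general results concern cross-validation. The variance formulas and bounds of O'Connell and Speiser (2026) and Du et al. (2026) allow unstable learners, and they too expand into interactions of all orders. The limit theorems of Bayle et al. (2020) and Fava (2026) impose stability or locality conditions, which SLS do not assume.

This paper replaces the expansion by a comparison with a design whose subsamples do not overlap. Specifically:

- One orthogonality lemma controls both the value estimator and its variance estimator.
- One conditional mean and variance calculation handles both the Monte Carlo error and the restriction to subsamples that contain each treatment.
- These give Theorems 2 and 3 of SLS with $B\ge\log n$ subsamples in place of $B\gg n$, and their multi-stage extension.

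The ingredients are classical. Hoeffding (1963) wrote a U-statistic as an average over disjoint blocks, and Celisse and Mary-Huard (2018) treated leave-$p$-out cross-validation as a U-statistic. Blum et al. (1999) compared cross-validation with a single hold-out by convexity. Averaging over bipartitions of the sample is familiar from decoupling (Vershynin, 2018, Section 6.1). Double centering appears in Bayle et al. (2020) and Chen et al. (2022). Our Monte Carlo step follows the standard treatment of incomplete U-statistics (Blom, 1976), and our nuisance step is the usual cross-fitting argument (Chernozhukov et al., 2018). The estimator and its linear approximation are due to SLS. What we add is the observation that many disjoint training blocks with one common evaluation set suffice to prove their theorem.

Section 2 states the results for a single treatment decision, and Section 3 for several. Section 4 compares the two proofs. The appendix contains the proofs.

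## 2. Point Treatment Study

### 2.1. Treatment Regimes and the Optimal Value

Let $O_i=(X_i,A_i,Y_i)$, $i=0,1,\dots,n$, be i.i.d. triples of covariates, a binary treatment and an outcome. The data are $O_1,\dots,O_n$. Write $Y_0^*(0),Y_0^*(1)$ for the potential outcomes. A regime $d$ maps covariates to $\{0,1\}$ and has value $V(d)=\mathrm EY_0^*(d(X_0))$. The target is $V_0=\max_dV(d)$. Put
$$\pi(a,x)=\Pr(A_0=a\mid X_0=x),\qquad h(a,x)=\mathrm E(Y_0\mid A_0=a,X_0=x).$$
For $\mathcal I\subseteq\{1,\dots,n\}$, let $\widehat d_{\mathcal I}$ be the regime that a given learning method computes from $O_{\mathcal I}=(O_i)_{i\in\mathcal I}$. Complements are taken in $\{1,\dots,n\}$, and $a_n\gg b_n$ means $b_n/a_n\to0$. We use the conditions of SLS, with their moment assumption included in (A1).

**(A1)** $Y_0=Y_0^*(A_0)$, and $\mathrm E\{Y_0^*(a)\}^2<\infty$ for $a=0,1$.

**(A2)** $(Y_0^*(0),Y_0^*(1))$ is independent of $A_0$ given $X_0$.

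**(A3)** $\pi(a,x)\ge c_0>0$ for all $a$ and $x$.

**(A4)** $V_0-\mathrm EV(\widehat d_{\mathcal I})=O(|\mathcal I|^{-\kappa^*})$ for some $\kappa^*>1/2$.

For a function $d$ with values in $[0,1]$, the augmented inverse propensity score is
$$\psi_i(d;\pi^*,h^*)=\sum_{a=0,1}\big[ad(X_i)+(1-a)\{1-d(X_i)\}\big]\left[h^*(a,X_i)+\frac{\mathbb I(A_i=a)}{\pi^*(a,X_i)}\{Y_i-h^*(a,X_i)\}\right].$$
Write $\psi_i(d)=\psi_i(d;\pi,h)$ and $M_i=|\psi_i(0)|+|\psi_i(1)|$. By (A1) and (A2), $h(a,X_0)=\mathrm E\{Y_0^*(a)\mid X_0\}$. Together with (A3), this gives, for every regime $d$,
$$\mathrm E\psi_0(d)=V(d),\qquad|\psi_i(d)|\le M_i,\qquad\mathrm EM_0^2<\infty.\tag{1}$$

### 2.2. The Challenge of Overlapping Subsamples

Subagging averages $\psi_i(\widehat d_{\mathcal I})$ over pairs $(\mathcal I,i)$ with $|\mathcal I|=s$ and $i\notin\mathcal I$. These terms have a complicated covariance structure. Training sets overlap, and an observation evaluated in one term is used for training in another. The following lemma lets us avoid computing these covariances.

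**Lemma 1** *Let $1\le s\le n/2$. For $|\mathcal I|=s$ and $i\notin\mathcal I$, let $f_{\mathcal I,i}=f(O_{\mathcal I},O_i)$ satisfy $\mathrm Ef_{\mathcal I,i}^2\le v<\infty$ and*
$$\mathrm E(f_{\mathcal I,i}\mid O_{\mathcal I})=\mathrm E(f_{\mathcal I,i}\mid O_i)=0.\tag{2}$$
*Let $U$ be the average of all the $f_{\mathcal I,i}$. For a set $\mathcal T$ with $1\le|\mathcal T|\le\lceil n/2\rceil$, let $U_{\mathcal T}$ be the average of those with $i\in\mathcal T$ and $\mathcal I\subseteq\mathcal T^c$. Then*
$$\mathrm EU_{\mathcal T}^2\le\frac{4sv}{n|\mathcal T|},\qquad\mathrm EU^2\le\frac{8sv}{n^2}.$$

We use the second bound for the value estimator. We use the first, with $|\mathcal T|=1$, for the variance estimator.

### 2.3. Aggregation over All Subsamples

Suppose for now that $\pi$ and $h$ are known. For a subsample size $s=s_n$, define
$$\widehat V_\infty^*=\binom ns^{-1}\sum_{|\mathcal I|=s}\frac1{n-s}\sum_{i\notin\mathcal I}\psi_i(\widehat d_{\mathcal I}).$$
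For $|\mathcal I|=s$ and $i\notin\mathcal I$, put
$$Q_i=\mathrm E\{\psi_i(\widehat d_{\mathcal I})\mid O_i\},\qquad\bar Q=\frac1n\sum_{i=1}^nQ_i,\qquad\sigma_s^2=\mathrm{Var}(Q_0),\qquad r_s=V_0-\mathrm EV(\widehat d_{\mathcal I}).$$
The $Q_i$ are i.i.d. and do not depend on the choice of $\mathcal I$. Since $\psi_i$ is affine in $d$, we have $Q_i=\psi_i(d_s)$ with $d_s(x)=\mathrm E\widehat d_{\mathcal I}(x)$. Thus $\bar Q$ is the linear approximation that SLS call $\eta_5$.

**Theorem 2** *Assume (A1)–(A3) and $1\le s\le n/2$. Then*
$$\mathrm E\bar Q=V_0-r_s,\qquad\mathrm E|\widehat V_\infty^*-\bar Q|\le\frac{\sqrt{8s\,\mathrm EM_0^2}}n+2r_s.$$
*In particular, if (A4) holds and*
$$s=o(n),\qquad s\gg n^{1/(2\kappa^*)},\tag{3}$$
*then $\widehat V_\infty^*=\bar Q+o_p(n^{-1/2})$ and $V_0=\mathrm E\bar Q+o(n^{-1/2})$.*

### 2.4. Estimated Nuisance Functions and Random Subsamples

We now describe the procedure that SLS implement. As they do, take $n-s=2t$ to be even and fix a positive integer $N_0$. A *split* is an ordered partition $\omega=(\mathcal I,\mathcal J_1,\mathcal J_2)$ of $\{1,\dots,n\}$ into sets of sizes $s,t,t$. It is *admissible* if each treatment occurs at least $N_0$ times in $\mathcal I$.

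Let $\widehat\pi_{\mathcal J}$ and $\widehat h_{\mathcal J}$ be estimators computed from $O_{\mathcal J}$. For $j=1,2$ and $i\in\mathcal J_j$, set
$$\widehat\psi_i(\omega)=\psi_i(\widehat d_{\mathcal I};\widehat\pi_{\mathcal J_j^c},\widehat h_{\mathcal J_j^c}).$$
Given the data, draw $\omega_1,\dots,\omega_B$ independently and uniformly from the admissible splits. Let $\mathcal I_b$ be the first set of $\omega_b$, and let $n^{(i)}=\#\{b:i\notin\mathcal I_b\}$. Define
$$\widehat V_B=\frac1{B(n-s)}\sum_{b=1}^B\sum_{i\notin\mathcal I_b}\widehat\psi_i(\omega_b),\qquad\psi^{(i)}=\frac1{n^{(i)}}\sum_{b:\,i\notin\mathcal I_b}\widehat\psi_i(\omega_b).$$
Let $\widehat\sigma_B^2$ be the sample variance of $\psi^{(1)},\dots,\psi^{(n)}$, with divisor $n-1$. If no split is admissible or some $n^{(i)}$ is zero, give the undefined quantities arbitrary values.

The conditions of SLS on the nuisance estimators are that, for some $c^*>0$ and for $a=0,1$,
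$$\begin{gathered}\inf_x\widehat\pi_{\mathcal J}(a,x)\ge c^*\quad\text{almost surely},\\ \mathrm E|\widehat\pi_{\mathcal J}(a,X_0)-\pi(a,X_0)|^2+\mathrm E|\widehat h_{\mathcal J}(a,X_0)-h(a,X_0)|^2=o(|\mathcal J|^{-1/2}).\end{gathered}\tag{4}$$

**Theorem 3** *Assume (A1)–(A4), (3), (4), $\liminf_n\sigma_s>0$, and $B\ge\log n$ for all large $n$. Then*
$$\widehat V_B=\bar Q+o_p(n^{-1/2}),\qquad\widehat\sigma_B=\sigma_s+o_p(1),\qquad\frac{\sqrt n(\widehat V_B-V_0)}{\widehat\sigma_B}\xrightarrow{d}N(0,1).$$

Hence the interval $\widehat V_B\pm z_{\gamma/2}\widehat\sigma_B/\sqrt n$ has limiting coverage $1-\gamma$, where $z_{\gamma/2}$ is the upper $\gamma/2$ normal quantile. Theorem 3 of SLS is the case $B\gg n$.

## 3. Multiple Time Point Study

### 3.1. Dynamic Treatment Regimes

Fix $K$ and let $O_0=(X^{(1)},A^{(1)},\dots,X^{(K)},A^{(K)},Y)$. Write $H_k$ for everything observed before the binary treatment $A^{(k)}$. A regime $d=(d_1,\dots,d_K)$ assigns $d_k(H_k)$ at stage $k$. Its value is $V(d)=\mathrm EY^*(d)$, and $V_0=\max_dV(d)$.

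Let $\pi_k(a,H_k)=\Pr(A^{(k)}=a\mid H_k)$ and $h_K(a,H_K)=\mathrm E(Y\mid H_K,A^{(K)}=a)$. For $k<K$, let
$$h_k(a,H_k)=\mathrm E\{\max_{a'}h_{k+1}(a',H_{k+1})\mid H_k,A^{(k)}=a\}.$$
The contrasts are $\tau_k=h_k(1,\cdot)-h_k(0,\cdot)$. The estimated regime is $\widehat d_{\mathcal I,k}=\mathbb I(\widehat\tau_{\mathcal I,k}>0)$, where $\widehat\tau_{\mathcal I,k}$ is computed from $O_{\mathcal I}$. The following conditions are imposed at every stage.

**(C1)** The observed covariates and outcome equal their potential versions under the treatments received, and the potential outcomes are square integrable.

**(C2)** Given $H_k$, the treatment $A^{(k)}$ is independent of the collection of all potential covariates and outcomes.

**(C3)** $\pi_k\ge c_0>0$.

**(C4)** $\Pr\{0<|\tau_k(H_k)|<u\}=O(u^\alpha)$ as $u\downarrow0$, for some $\alpha>0$.

**(C5)** $\mathrm E|\widehat\tau_{\mathcal I,k}(H_k)-\tau_k(H_k)|^2=O(|\mathcal I|^{-\kappa_0})$ for some $\kappa_0>(\alpha+2)/(2\alpha+2)$.

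### 3.2. Validity of the Confidence Interval

Unrolling the recursive score of SLS gives
$$\psi_0(d;\pi^*,h^*)=h_1^*+\sum_{k=1}^KW_k^*(h_{k+1}^*-h_k^*),\qquad W_k^*=\prod_{j\le k}\frac{\mathbb I\{A^{(j)}=d_j(H_j)\}}{\pi_j^*}.\tag{5}$$
Here $\pi_k^*$ and $h_k^*$ are evaluated at $(d_k(H_k),H_k)$, and $h_{K+1}^*=Y$. Call a split admissible if each of the $2^K$ treatment sequences occurs at least $N_0$ times in $\mathcal I$. Define $Q_i$, $\sigma_s$, $\widehat V_B$ and $\widehat\sigma_B$ as in Section 2, using this score.

**Theorem 4** *Assume (C1)–(C5), and let (3) hold with $\kappa^*=\kappa_0(1+\alpha)/(2+\alpha)$. Assume (4) at each stage, with $H_k$ in place of $X_0$. If $\liminf_n\sigma_s>0$ and $B\ge\log n$ for all large $n$, then the conclusions of Theorem 3 hold.*

This corresponds to Theorem 7 of SLS. Their printed statement has the more restrictive lower bound $s\gg n^{(2\alpha+2)/\{(\alpha+2)\kappa_0\}}$ and refers to an undefined condition (C6). It does not list $s=o(n)$, although their proof uses it.

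## 4. Discussion

### 4.1. Comparison with the Original Proof

The table compares our argument with Appendices C.1, C.2, C.6 and C.7 of SLS. The single-stage nuisance calculation is essentially the same in both.

| Task | SLS | This paper |
|---|---|---|
| Linear approximation | ANOVA expansion and a count of correlated terms at each order | Orthogonality on disjoint blocks |
| Restriction to admissible splits | Exponential bounds on hypergeometric sums | Law of large numbers and Cauchy–Schwarz |
| Variance estimator | Successive approximations of squared scores, using the expansion again | Lemma 1 and the triangle inequality in $\mathbb R^n$ |
| Several stages | Linearization repeated stage by stage | Same linearization, since it never uses the form of the score |

Fewer subsamples are needed because we center each split estimate at the value of its own regime before bounding the Monte Carlo variance. That variance is then $O\{1/(nB)\}$, whereas the bound in SLS is $O(1/B)$.

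### 4.2. Sharpness of the Blocking Bound

Blocking loses only a constant factor. Let the $O_i$ be real with mean zero and variance one, and take $f_{\mathcal I,i}=s^{-1/2}O_i\sum_{j\in\mathcal I}O_j$. Then (2) holds with $v=1$, and
$$U=\frac{\sqrt s}{n(n-1)}\sum_{i\ne j}O_iO_j,\qquad\mathrm EU^2=\frac{2s}{n(n-1)}.$$
Lemma 1 gives $8s/n^2$.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Let $m=\lfloor n/(2s)\rfloor\ge n/(4s)$. Since $ms\le\lfloor n/2\rfloor\le|\mathcal T^c|$, we can choose disjoint sets $\mathcal B_1,\dots,\mathcal B_m\subseteq\mathcal T^c$ of size $s$.

The $m|\mathcal T|$ variables $f_{\mathcal B_a,i}$, with $a\le m$ and $i\in\mathcal T$, are orthogonal. To see this, consider a product $f_{\mathcal B_a,i}f_{\mathcal B_b,j}$. If $i\ne j$, then $O_i$ enters only the first factor. If $a\ne b$, then $O_{\mathcal B_a}$ enters only the first factor. In either case, integrating out that argument gives zero by (2). The average of these variables therefore has second moment at most
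$$\frac v{m|\mathcal T|}\le\frac{4sv}{n|\mathcal T|}.$$

By symmetry, $U_{\mathcal T}$ is the mean of this average over all choices of $\mathcal B_1,\dots,\mathcal B_m$. Likewise, $U$ is the mean of $U_{\mathcal T}$ over all $\mathcal T$ of size $\lceil n/2\rceil$. Jensen's inequality gives both bounds. ■

### A.2. Proof of Theorem 2

For $|\mathcal I|=s$ and $i\notin\mathcal I$, (1) gives $\mathrm E\{\psi_i(\widehat d_{\mathcal I})\mid O_{\mathcal I}\}=V(\widehat d_{\mathcal I})$. Hence $\mathrm EQ_0=V_0-r_s$. Center the score twice:
$$g_{\mathcal I,i}=\psi_i(\widehat d_{\mathcal I})-V(\widehat d_{\mathcal I}),\qquad f_{\mathcal I,i}=g_{\mathcal I,i}-\mathrm E(g_{\mathcal I,i}\mid O_i)=g_{\mathcal I,i}-(Q_i-\mathrm EQ_0).$$
Then $f$ satisfies (2). Subtracting a conditional mean cannot increase a second moment, so $\mathrm Ef_{\mathcal I,i}^2\le\mathrm Eg_{\mathcal I,i}^2\le\mathrm EM_0^2$. With $\rho_{\mathcal I}=V(\widehat d_{\mathcal I})-\mathrm EQ_0$, we have
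$$\psi_i(\widehat d_{\mathcal I})=Q_i+f_{\mathcal I,i}+\rho_{\mathcal I}.\tag{6}$$
The regret $V_0-V(\widehat d_{\mathcal I})$ is nonnegative and has mean $r_s$, so $\mathrm E|\rho_{\mathcal I}|\le2r_s$. Averaging (6) over all pairs $(\mathcal I,i)$ and applying Lemma 1 gives the stated inequality. Under (A4) and (3), both $\sqrt s/n$ and $r_s$ are $o(n^{-1/2})$. ■

### A.3. Proof of Theorem 3

Let $F(\omega)$ be a function of the data and a split. Write $\mathbb A_BF=B^{-1}\sum_bF(\omega_b)$, and write $\mathbb A_\infty F$ for its average over all splits, admissible or not. The next lemma is proved in Section A.5.

**Lemma 5** *Under the conditions of Theorem 3, let $F$ take values in a Euclidean space. Both $F$ and the space may depend on $n$. Then*

*(i) $\mathbb A_B\|F\|=O_p(\mathrm E\,\mathbb A_\infty\|F\|)$;*

*(ii) $\|\mathbb A_BF-\mathbb A_\infty F\|^2=o_p(\mathrm E\,\mathbb A_\infty\|F\|^2)$;*

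*(iii) $\Pr(\min_in^{(i)}\ge B/2)\to1$.*

Keep the notation of Section A.2. For $i\notin\mathcal I$, put $\Delta_i=\widehat\psi_i(\omega)-\psi_i(\widehat d_{\mathcal I})$ and $R_i=\rho_{\mathcal I}+\Delta_i$. Then (6) becomes
$$\widehat\psi_i(\omega)=Q_i+f_{\mathcal I,i}+R_i=\mathrm EQ_0+g_{\mathcal I,i}+R_i.\tag{7}$$
Step 1 bounds $R_i$. Steps 2 and 3 replace the estimated scores by the $Q_i$ in $\widehat V_B$ and $\widehat\sigma_B$. Step 4 takes the limit.

*Step 1:* Let $\bar R=(n-s)^{-1}\sum_{i\notin\mathcal I}R_i$. We show that, uniformly over fixed splits and $i\notin\mathcal I$,
$$\mathrm ER_i^2=o(1),\qquad\mathrm E|\bar R|=o(n^{-1/2}).\tag{8}$$
The term $\rho_{\mathcal I}$ satisfies both bounds, since $\mathrm E|\rho_{\mathcal I}|\le2r_s$ and $|\rho_{\mathcal I}|\le2\mathrm EM_0$.

Fix a fold $\mathcal J_j$. Let $\widehat\pi,\widehat h$ be the estimators fitted on $\mathcal J_j^c$, which contains $\mathcal I$ and has at least $n/2$ elements. Define $\Delta_0$ by applying the same fitted functions to $O_0$. Evaluate $\pi,h,\widehat\pi,\widehat h$ at $(\widehat d_{\mathcal I}(X_0),X_0)$, and put $\chi=\mathbb I\{A_0=\widehat d_{\mathcal I}(X_0)\}$. Then
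$$\Delta_0=\Big(\frac1{\widehat\pi}-\frac1\pi\Big)\chi(Y_0-h)+\Big(1-\frac\chi{\widehat\pi}\Big)(\widehat h-h).$$
Summing (4) over $a$ shows that $\widehat\pi-\pi$ and $\widehat h-h$ have mean square $o(n^{-1/2})$. The second term therefore tends to zero in $L^2$. So does the first, by dominated convergence: $1/\widehat\pi-1/\pi$ is bounded and tends to zero in probability, and $|\chi(Y_0-h)|\le|Y_0-h(A_0,X_0)|\in L^2$.

Given $X_0$ and $O_{\mathcal J_j^c}$, the first term has mean zero and the second has mean $(\widehat\pi-\pi)(\widehat h-h)/\widehat\pi$. With the Cauchy–Schwarz inequality, we obtain
$$\mathrm E\Delta_0^2=o(1),\qquad\mathrm E\big|\mathrm E(\Delta_0\mid O_{\mathcal J_j^c})\big|=o(n^{-1/2}).\tag{9}$$
Given $O_{\mathcal J_j^c}$, the $\Delta_i$ with $i\in\mathcal J_j$ are i.i.d. copies of $\Delta_0$. Since $t/n\to1/2$,
$$\mathrm E\Big|\frac1t\sum_{i\in\mathcal J_j}\Delta_i\Big|\le\mathrm E\big|\mathrm E(\Delta_0\mid O_{\mathcal J_j^c})\big|+\sqrt{\mathrm E\Delta_0^2/t}=o(n^{-1/2}).$$
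This proves (8).

*Step 2:* Let $F(\omega)=(n-s)^{-1}\sum_{i\notin\mathcal I}g_{\mathcal I,i}$. For a fixed split, the summands are i.i.d. and centered given $O_{\mathcal I}$, so $\mathrm EF^2\le\mathrm EM_0^2/(n-s)$. Also $\mathbb A_\infty F=\bar Q-\mathrm EQ_0+U$. Hence (7) gives
$$\widehat V_B-\bar Q=U+(\mathbb A_BF-\mathbb A_\infty F)+\mathbb A_B\bar R.$$
The three terms are $o_p(n^{-1/2})$ by Lemma 1, by Lemma 5(ii), and by Lemma 5(i) with (8), respectively.

*Step 3:* Give $\mathbb R^n$ the norm $\|x\|^2=n^{-1}\sum_ix_i^2$. Let $\mathbf f(\omega)$ and $\mathbf R(\omega)$ be the vectors with entries $f_{\mathcal I,i}$ and $R_i$ for $i\notin\mathcal I$, and zero for $i\in\mathcal I$. Then
$$\|\mathbb A_B(\mathbf f+\mathbf R)\|\le\|\mathbb A_\infty\mathbf f\|+\|\mathbb A_B\mathbf f-\mathbb A_\infty\mathbf f\|+\mathbb A_B\|\mathbf R\|.$$
The $i$th entry of $\mathbb A_\infty\mathbf f$ is $(1-s/n)U_{\{i\}}$, and $\mathrm E\|\mathbf f\|^2\le\mathrm EM_0^2$ for each fixed split. So the three terms are $o_p(1)$, for the same three reasons as in Step 2.

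By (7), the $i$th entry of $\mathbb A_B(\mathbf f+\mathbf R)$ is $(n^{(i)}/B)(\psi^{(i)}-Q_i)$. Lemma 5(iii) now gives $n^{-1}\sum_i(\psi^{(i)}-Q_i)^2=o_p(1)$. Let $S_Q$ be the sample standard deviation of $Q_1,\dots,Q_n$. The sample standard deviation is a seminorm, so
$$|\widehat\sigma_B-S_Q|^2\le\frac1{n-1}\sum_{i=1}^n(\psi^{(i)}-Q_i)^2=o_p(1).$$

*Step 4:* For each $n$, the $Q_i$ are i.i.d. and satisfy $|Q_i|\le M_i$. Thus $Q_0^2$ is uniformly integrable as $n$ varies. Truncation and Chebyshev's inequality give $S_Q^2=\sigma_s^2+o_p(1)$. Since $\liminf_n\sigma_s>0$, uniform integrability also gives Lindeberg's condition, and so
$$\sqrt n(\bar Q-\mathrm EQ_0)/\sigma_s\xrightarrow{d}N(0,1).$$
Finally, $\mathrm EQ_0=V_0+o(n^{-1/2})$ by Theorem 2. Steps 2 and 3 and Slutsky's theorem finish the proof. ■

### A.4. Proof of Theorem 4

Sections A.2, A.3 and A.5 use the model only through four facts: a fixed split is admissible with probability tending to one, (1) holds, $r_s=o(n^{-1/2})$, and (9) holds. The first follows from the law of large numbers, because each treatment sequence has probability at least $c_0^K$. We check the other three in turn. Let $W_k$ and $\widehat W_k$ be the weights in (5) formed with the true and fitted propensity scores, with $W_0=\widehat W_0=1$. All of these weights are uniformly bounded.

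*Step 1:* By (C3), $\mathrm Eh_k^2(a,H_k)\le c_0^{-1}\mathrm Eh_k^2(A^{(k)},H_k)$. Backward induction from $Y\in L^2$ shows that every $h_k(a,H_k)$ is in $L^2$. A constant multiple of $|Y|+\sum_{k,a}|h_k(a,H_k)|$ therefore serves as $M_0$.

Summation by parts in (5) gives
$$\psi_0(d;\pi^*,h^*)=W_K^*Y+\sum_{k=1}^K(W_{k-1}^*-W_k^*)h_k^*.\tag{10}$$
By (C2), $\mathrm E\{W_k\mid H_k,Y^*(d)\}=W_{k-1}$. At the true propensity scores the sum in (10) thus has mean zero. By (C1) and iterated conditioning, $\mathrm E(W_KY)=\mathrm E\{W_KY^*(d)\}=V(d)$. This proves (1).

*Step 2:* Let $\ell_k=\max_ah_k(a,H_k)-h_k(d_k(H_k),H_k)\ge0$, and let $\ell_{K+1}=0$. Suppose that $Z$ is a bounded function of $(H_k,A^{(k)})$ that vanishes unless $A^{(k)}=d_k(H_k)$. The definition of $h_k$ gives
$$\mathrm E\{Z(h_{k+1}-h_k)\}=-\mathrm E(Z\ell_{k+1}).\tag{11}$$
Taking $Z=W_k$ and using (5), we find $V(d)=\mathrm E\max_ah_1(a,H_1)-\sum_k\mathrm E(W_{k-1}\ell_k)$. Every $\ell_k$ vanishes for the regime $d_k=\mathbb I(\tau_k>0)$. This yields the familiar regret identity (compare Murphy, 2005)
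$$V_0-V(d)=\sum_{k=1}^K\mathrm E(W_{k-1}\ell_k).$$

Now take $d=\widehat d_{\mathcal I}$ and apply the standard margin argument (Audibert and Tsybakov, 2007; Qian and Murphy, 2011). If $\ell_k\ne0$, then $\ell_k=|\tau_k|\le|\widehat\tau_{\mathcal I,k}-\tau_k|$. Hence, for every $u>0$,
$$\ell_k\le u\,\mathbb I(0<|\tau_k|<u)+|\widehat\tau_{\mathcal I,k}-\tau_k|^2/u.$$
With $u=s^{-\kappa_0/(2+\alpha)}$, conditions (C4), (C5) and (3) give
$$\mathrm E\ell_k=O(s^{-\kappa^*})=o(n^{-1/2}).\tag{12}$$
Therefore $r_s=o(n^{-1/2})$.

*Step 3:* Change the propensity scores using (5), and then the conditional means using (10). This gives
$$\Delta_0=\sum_{k=1}^K(\widehat W_k-W_k)(h_{k+1}-h_k)+\sum_{k=1}^K(\widehat W_{k-1}-\widehat W_k)(\widehat h_k-h_k).$$
Each $\widehat W_k-W_k$ is bounded and tends to zero in probability. The first sum thus tends to zero in $L^2$ by dominated convergence, and the second does so by (4).

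Condition on the training data. By (11) and conditioning on $H_k$, the variable $\Delta_0$ has the same conditional mean as
$$-\sum_{k=1}^K(\widehat W_k-W_k)\ell_{k+1}+\sum_{k=1}^K\widehat W_{k-1}\frac{(\widehat\pi_k-\pi_k)(\widehat h_k-h_k)}{\widehat\pi_k}.$$
This has expected absolute value $o(n^{-1/2})$ by (12), (4) and the Cauchy–Schwarz inequality. Thus (9) holds. ■

### A.5. Proof of Lemma 5

Let $G(\omega)$ be the indicator that $\omega$ is admissible, and let $p=\mathbb A_\infty G$. Then $\mathrm Ep$ is the probability that a fixed split is admissible. This tends to one by (A3) and the law of large numbers, since $s\to\infty$. Hence $p\to1$ in probability.

Condition on the data, on the event $p>0$. The $\omega_b$ are then i.i.d. with density $G/p$ relative to the uniform distribution on splits.

(i) The conditional mean of $\mathbb A_B\|F\|$ is at most $\mathbb A_\infty\|F\|/p$. Apply Markov's inequality, first conditionally and then to $\mathbb A_\infty\|F\|$.

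(ii) The conditional mean of $\mathbb A_BF-\mathbb A_\infty F$ is $\mathbb A_\infty\{(G-p)F\}/p$. By the Cauchy–Schwarz inequality, its squared norm is at most $(1-p)\mathbb A_\infty\|F\|^2/p$. The total conditional variance is at most $\mathbb A_\infty\|F\|^2/(pB)$. Therefore
$$\mathrm E\big(\|\mathbb A_BF-\mathbb A_\infty F\|^2\mid O_1,\dots,O_n\big)\le\frac{1-p+B^{-1}}p\,\mathbb A_\infty\|F\|^2.$$
The fraction is $o_p(1)$. Apply Markov's inequality as in (i).

(iii) Each event $\{i\in\mathcal I_b\}$ has conditional probability at most $q=s/(np)=o_p(1)$. If $n^{(i)}<B/2$, then $i\in\mathcal I_b$ for more than $B/2$ values of $b$. On the event $4q\le e^{-4}$, take a union bound over $i$ and over the sets of such $b$:
$$\Pr\big(\min_in^{(i)}<B/2\mid O_1,\dots,O_n\big)\le n\,2^Bq^{B/2}\le ne^{-2B}\le1/n.$$
That event has probability tending to one. ■
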